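# Separating treatment efficacy from the direct effect of assignment in accelerated failure time models, without the exclusion restriction or principal ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

In an open-label trial with noncompliance, assignment may affect survival directly, and compliance may depend on unmeasured prognosis. The exclusion restriction rules out the first possibility, and principal ignorability rules out the second. We show that neither assumption is needed when treatment and assignment each multiply the failure time by a factor that depends only on observed covariates. Suppose assignment changes the probability of treatment by an amount strictly between zero and one, and the characteristic function of the baseline log failure time has no zeros. Then randomization identifies both factors, whatever the compliance mechanism. Censoring must be conditionally independent, with either unbounded follow-up or analytic survival curves. Under monotonicity and further conditions on the observed data, each principal stratum may have its own factor.

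We then determine the statistical cost of the two-factor model in a trial without covariate adjustment. Under smoothness conditions, a confidence set with finite-sample coverage shrinks at rate $n^{-1/2}$ when compliers differ from the population in baseline survival. Under principal ignorability its rate is $n^{-1/4}$ or $n^{-1/6}$. These rates are optimal. The worst case over compliance mechanisms is logarithmic. For a Weibull baseline with shape $k$, bounded effects, a compliance effect bounded away from zero and one, and censoring survival bounded away from zero, the minimax error for log efficacy is $(1+o(1))\pi^2/(k\log n)$. The midpoint of the confidence set attains it.

## 1. Introduction

### 1.1 Open-label trials and motivating question

The ADAPTABLE trial randomized 15,076 patients to a high or a low dose of aspirin without blinding (Jones et al., 2021). About 35% of the high-dose arm took the low dose, and 6% of the low-dose arm took the high dose. Cheng et al. (2023) set out to estimate survival effects within compliance types, and to separate the efficacy of the dose from the direct effect of being assigned to it.

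Clinicians knew the assignment and could change care in response. Cheng et al. therefore gave up the exclusion restriction (ER) and assumed principal ignorability (PI), under which the covariates account for the association between compliance type and survival. They found that high-dose assignment benefited patients who would take the low dose in either arm. Their sensitivity analysis also showed that a modest failure of PI would explain this finding away.

The question is whether a trial can separate the two effects when both ER and PI may fail. Some restriction is unavoidable, since any observed distribution can be explained by a direct effect alone. Even with constant effects, comparing mean outcomes between the arms gives one equation for two unknowns. We show that comparing the whole distributions is enough in an accelerated failure time model, and we determine how much information it carries.

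### 1.2 Related literature and our contributions

Principal causal effects (Frangakis and Rubin, 2002) are usually identified under ER (Angrist, Imbens and Rubin, 1996) or PI (Ding and Lu, 2017; Jiang, Yang and Ding, 2022). Without either, one can use parametric mixtures (Hirano et al., 2000; Liu, Wruck and Li, 2024), auxiliary variables (Jiang and Ding, 2021), or bounds (Chen, Harhay and Li, 2026; Park, Lu and Yang, 2026).

Our structural model is that of Robins and Tsiatis (1991), with treatment fixed at baseline and a direct effect added. The closest earlier work is Robins and Greenland (1994), who fitted two-parameter models of this type for a time-varying treatment using randomization-based rank tests. Other approaches identify the second parameter from covariates that modify compliance but not the effects (Ten Have et al., 2007; Small, 2012), or from heteroscedasticity together with a restriction on the confounding (Lewbel, 2012; Tchetgen Tchetgen, Sun and Walter, 2021). Ying (2022) treats open-label trials without ER in a structural cumulative survival model. Full independence of an instrument is known to add identifying power (Saengkyongam et al., 2022), and characteristic functions are a standard tool for location mixtures (Hunter, Wang and Hettmansperger, 2007).

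We make three contributions.

1. We identify efficacy and the direct effect with no model for compliance, no monotonicity and no auxiliary variable. The condition is on the baseline survival distribution, and it is sharp among unimodal distributions (Theorem 1). A related argument identifies three separate principal effects (Theorem 2).
2. We find the minimax error for efficacy, with its exact constant when censoring is light (Theorem 3).
3. We show that the same confidence set adapts to much faster rates at individual distributions (Theorem 4). Under smoothness conditions, its rate is $n^{-1/2}$ exactly when compliers are unrepresentative of the population.

To our knowledge these results are new. The logarithmic rate resembles that of deconvolution (Fan, 1991), and the rates $n^{-1/4}$ and $n^{-1/6}$ are familiar from weakly separated parametric mixtures (Chen, 1995; Feller et al., 2016). All proofs are in the Appendix.

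## 2. Notation, estimands, and structural assumptions

We observe $n$ independent copies of $(X,Z,S,U,\delta)$. Here $X$ contains baseline covariates, $Z\in\{0,1\}$ is the assignment and $S\in\{0,1\}$ is the treatment received. For failure time $T$ and censoring time $C$, we have $U=\min(T,C)$ and $\delta=\mathbb I(T\le C)$.

Let $S(z)$ be the treatment received under assignment $z$, and let $T(z,s)\in(0,\infty)$ be the failure time under assignment $z$ and treatment $s$. Put $T(z)=T(z,S(z))$, so that $S=S(Z)$ and $T=T(Z)$. The principal stratum is $G=(S(1),S(0))$. We write $a$, $c$ and $n$ for always-takers, compliers and never-takers, and $e_g$ for the probability of stratum $g$. Monotonicity means $S(1)\ge S(0)$.

The estimands are the curves $\mathbb P\{T(z,s)>u\}$, which separate efficacy from the direct effect, and the principal survival causal effects
$$
\Delta_g(u)=\mathbb P\{T(1)>u\mid G=g\}-\mathbb P\{T(0)>u\mid G=g\}.
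$$

**Assumption 1.** *(Unconfoundedness and overlap)* Given $X$, the assignment is independent of $G$ and all $T(z,s)$, and $0<\mathbb P(Z=1\mid X)<1$.

**Assumption 2.** *(Structural accelerated failure time model)* There are functions $\beta(X)$ and $\gamma(X)$ such that, given $(G,X)$, the variable $\log T(z,s)$ has the same continuous distribution as
$$
\log T(0,0)+\beta(X)s+\gamma(X)z .
$$

We call $\beta$ the efficacy, $\gamma$ the direct effect, and the law of $\log T(0,0)$ the baseline law. The baseline law may differ arbitrarily between strata. ER is the special case $\gamma=0$. Under monotonicity, PI is the special case in which the strata share a baseline law given $X$.

**Assumption 3.** *(Conditionally independent censoring)* $T\perp C\mid Z,S,X$.

**Assumption 4.** *(Follow-up)* One of the following is maintained throughout.

(a) $\mathbb P(C>t\mid Z,S,X)>0$ for every $t$.

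(b) $\mathbb P(C>0\mid Z,S,X)>0$, and $t\mapsto\mathbb P(T>t\mid Z,S,X)$ is real analytic on $(0,\infty)$.

Version (b) allows follow-up to be arbitrarily short. For example, suppose that given $(G,X)$ and an unmeasured frailty $V>0$, the time $T(z,s)$ has hazard
$$
V\,kt^{k-1}\exp\{-k(\beta s+\gamma z)\}. \tag{1}
$$
Then Assumption 2 and the analyticity in (b) hold for every joint law of $V$ and $G$.

Under Assumptions 3 and 4, the functions
$$
A_{zs}(t\mid X)=\mathbb P(T>t,S=s\mid Z=z,X)
$$
are identified for all $t$. Under (a) this follows from the observed hazards, and under (b) from the observed hazards and analytic continuation.

Under Assumptions 1 and 2, the residual
$$
\varepsilon=\log T-\beta(X)S-\gamma(X)Z
$$
has the baseline law given $(Z,X)$. In particular,
$$
\varepsilon\perp Z\mid X. \tag{2}
$$
Conversely, every law of $(X,Z,S,\varepsilon)$ with overlap, continuous $\varepsilon$ and property (2) arises from such a model. To see this, take $T(z,s)=\exp(\varepsilon+\beta s+\gamma z)$ and draw $S(z)$ from the law of $S$ given $(\varepsilon,Z=z,X)$.

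From now on we suppress $X$, and conditions are understood to hold for almost every $X$. Write
$$
p_z=\mathbb P(S=1\mid Z=z),\qquad \kappa=p_1-p_0,\qquad \varphi(\omega)=\mathbb E\,e^{i\omega\varepsilon}.
$$

## 3. Identifying efficacy and principal survival causal effects

### 3.1 Efficacy and the direct effect

**Theorem 1.** *(Point identification)*

(i) *Suppose Assumptions 1–4 hold and $0<|\kappa|<1$. Suppose another model satisfying these assumptions gives the same observed law and has effects $(\beta+b,\gamma+h)\ne(\beta,\gamma)$. Then $b\neq0$, $h=-\kappa b$, and*
$$
\varphi(2\pi j/b)=0\quad\text{for every integer }j\text{ with }j\kappa\notin\mathbb Z. \tag{3}
$$
*In particular, if $\varphi$ has no real zeros outside a bounded set, then $\beta(X)$, $\gamma(X)$ and all four curves $\mathbb P\{T(z,s)>u\}$ are identified.*

(ii) *Conversely, let $f$ be a bounded unimodal density whose characteristic function satisfies (3) for some $b>0$ and $\kappa\in(0,1)$. For any $(\beta,\gamma)$ there are two uncensored models with baseline density $f$, $p_0=0$ and $p_1=\kappa$ that give the same observed law and have effects $(\beta,\gamma)$ and $(\beta+b,\gamma-\kappa b)$.*

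The reason is that treatment is binary. If the efficacy is misstated by $b$, the residual changes by $bS$, which vanishes modulo $b$. Matching the means of the two arms forces the direct effect to be misstated by $-\kappa b$, which does not vanish modulo $b$. The two arms can then agree only if the baseline law, wrapped around a circle of length $|b|$, is invariant under a nontrivial rotation.

Weibull, gamma, log-normal and log-logistic failure times all have zero-free $\varphi$. So does model (1) with gamma or log-normal frailty, because there
$$
\varphi(\omega)=\Gamma(1+i\omega/k)\,\mathbb E\,V^{-i\omega/k}.
$$
The competing model in (i) need not satisfy any condition on its characteristic function.

**Remark 1.** *(Benford's law)* When $\kappa$ is irrational, (3) says that $\log T(0,0)$ is uniform modulo $|b|$. Identification can then fail only if $T(0,0)$ obeys Benford's law exactly in some base. Exponential variables are known to obey that law very nearly, but not exactly (Engel and Leuenberger, 2003; Miller and Nigrini, 2008). The discrepancy gives identification, and its small size gives the slow rate in Theorem 3.

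### 3.2 A separate effect in each principal stratum

Assumption 2 gives always-takers and never-takers the same direct effect. Under monotonicity this restriction can be removed.

**Assumption 2′.** *(Stratum-specific acceleration)* Monotonicity holds. For each $g\in\{a,c,n\}$ there is a function $\theta_g(X)$ such that, given $G=g$ and $X$, $\log T(1)$ has the same continuous distribution as $\log T(0)+\theta_g(X)$.

Without always-takers, this implies (2) with $\gamma=\theta_n$ and $\beta=\theta_c-\theta_n$, so Theorem 1 applies. For two-sided noncompliance, define the identified functions
$$
\psi_a(\omega)=\mathbb E\{Se^{i\omega\log T}\mid Z=0\},\qquad
\psi_n(\omega)=\mathbb E\{(1-S)e^{i\omega\log T}\mid Z=1\}.
$$

**Theorem 2.** *(Three principal effects) Suppose Assumptions 1, 2′, 3 and 4 hold, and that, given $X$:*

(i) *$\psi_a$ and $\psi_n$ have no real zeros;*

(ii) *as $\omega\to\infty$, either $\limsup|\psi_a/\psi_n|<1$ or $\liminf|\psi_a/\psi_n|>1$;*

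(iii) *$e_c\ne je_a+j'e_n$ for all integers $j,j'$.*

*Then $\theta_a(X)$, $\theta_c(X)$ and $\theta_n(X)$ are identified.*

The compliers' baseline law is unrestricted. Conditions (i) and (ii) hold, for example, if always-takers and never-takers have Weibull failure times and differ in shape or in proportion. Condition (iii) excludes a null set of stratum proportions.

Under Theorem 2, or under Theorem 1 with monotonicity and $\theta_a=\theta_n=\gamma$, the principal survival causal effects are
$$
\begin{aligned}
\Delta_a(u)&=\mathbb E\{A_{01}(ue^{-\theta_a})-A_{01}(u)\}/\mathbb P(G=a),\\
\Delta_n(u)&=\mathbb E\{A_{10}(u)-A_{10}(ue^{\theta_n})\}/\mathbb P(G=n),\\
\Delta_c(u)&=\mathbb E\{A_{11}(u)-A_{01}(ue^{-\theta_a})-A_{00}(u)+A_{10}(ue^{\theta_n})\}/\mathbb P(G=c),
\end{aligned}
$$
for strata of positive probability, with expectations over $X$. These formulas use neither ER nor PI.

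### 3.3 The role of follow-up

Assumption 4 cannot simply be omitted, even if the baseline law is known.

**Proposition 1.** *(Short follow-up) Let $f$ be a bounded, positive, unimodal density with mode $m$, and let $C\equiv t_{\max}<e^m$. For every $0<b<m-\log t_{\max}$, there are two models satisfying Assumptions 1–3, with baseline density $f$, $p_0=0$ and $0<p_1<1$, that give the same observed law and have effects $(0,0)$ and $(b,-b/2)$.*

## 4. Estimating efficacy

In this section there are no covariates, and $|\beta|,|\gamma|\le B$ for a known constant $B>2$.

### 4.1 A confidence set with finite-sample coverage

Following Robins and Tsiatis (1991) and Imbens and Rosenbaum (2005), we invert a test of (2). Fix a cell $(z,s)$ and omit its subscripts. Let
$$
\begin{aligned}
N(t)&=\mathbb P(U\le t,\delta=1,S=s\mid Z=z),\\
Y(t)&=\mathbb P(U\ge t,S=s\mid Z=z),\\
K(t)&=\mathbb P(C\ge t\mid Z=z,S=s).
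\end{aligned}
$$
Let $\hat N$ and $\hat Y$ be the empirical versions within arm $z$. Where $\hat Y(t)>0$, define the Kaplan–Meier estimators
$$
\hat A(t)=\hat Y(0)\prod_{v\le t}\Big\{1-\frac{d\hat N(v)}{\hat Y(v)}\Big\},\qquad \hat K(t)=\frac{\hat Y(t)}{\hat A(t-)} .
$$
Let $n_{\min}$ be the smaller arm size and put $\eta=\{\log(16/\alpha)/(2n_{\min})\}^{1/2}$. Define the bands
$$
A^-(t)=\max\{0,\hat A(t)-3\eta/\hat K(t)\},\qquad
A^+(t)=\inf_{v\le t,\ \hat Y(v)>0}\{\hat A(v)+3\eta/\hat K(v)\}.
$$
Set $A^-(t)=0$ if $\hat Y(t)=0$, and $A^+\equiv\eta$ if the cell is empty.

The confidence set $\mathcal C$ consists of all $(\beta',\gamma')\in[-B,B]^2$ such that, for every $t>0$,
$$
\begin{aligned}
A^-_{11}(te^{\beta'+\gamma'})+A^-_{10}(te^{\gamma'})&\le A^+_{01}(te^{\beta'})+A^+_{00}(t),\\
A^+_{11}(te^{\beta'+\gamma'})+A^+_{10}(te^{\gamma'})&\ge A^-_{01}(te^{\beta'})+A^-_{00}(t).
\end{aligned}
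\tag{4}
$$
Let $\hat\beta$ be the midpoint of the range of $\beta'$ over $\mathcal C$, and set $\hat\beta=0$ if $\mathcal C$ is empty.

**Proposition 2.** *(Coverage) Under Assumptions 1–3, and conditionally on any assignments that leave both arms nonempty, $\mathcal C$ contains $(\beta,\gamma)$ with probability at least $1-\alpha$.*

Coverage requires neither identification nor Assumption 4. An empty set rejects the model at level $\alpha$.

### 4.2 The exact minimax error

Fix $\mu,r>0$ and $\nu\ge0$. Let $\mathcal P$ contain all models that satisfy Assumptions 1–3, have $|\beta|,|\gamma|\le B$, have $\mathbb P(Z=1)$ and $\kappa$ in $[1/B,1-1/B]$, and satisfy
$$
\mathbb P(|\varepsilon|>y)\le Be^{-y/B},\qquad
|\varphi(\omega)|\ge B^{-1}e^{-\mu|\omega|^r},\qquad
K_{zs}(t)\ge A_{zs}(t)^\nu/B
$$
for all $y,t\ge0$, all real $\omega$ and all cells of positive probability. The exponent $\nu$ measures the heaviness of censoring. The case $\nu=0$ means that censoring survival is bounded away from zero. Put
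$$
\rho_n=\pi\Big(\frac{2\mu}{\log n}\Big)^{1/r}.
$$

**Theorem 3.** *(Minimax error) Let $0<\zeta<1$.*

(i) *With $\alpha=1/n$,*
$$
\sup_{\mathcal P}\ \mathbb P\big\{|\hat\beta-\beta|>(1+\zeta)(1+\nu)^{1/r}\rho_n\big\}\to0 .
$$

(ii) *Suppose some model in $\mathcal P$ has a continuous unimodal baseline density $f$ with $\log|\varphi(\omega)|\sim-\mu|\omega|^r$ as $|\omega|\to\infty$. Then*
$$
\liminf_{n\to\infty}\ \inf_{\tilde\beta}\ \sup_{\mathcal P}\ \mathbb P\big\{|\tilde\beta-\beta|\ge(1-\zeta)\rho_n\big\}\ge\tfrac12 ,
$$
*where the infimum is over all estimators. This remains true if the baseline density is known to be $f$, noncompliance is one-sided, and there is no censoring.*

Under the condition in (ii), $\rho_n$ is therefore the minimax rate for every $\nu$, and it is the exact minimax error when $\nu=0$. The estimator does not use $\mu$, $r$ or $\nu$. For three standard families the values are as follows.

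| Baseline failure time | $\lvert\varphi(\omega)\rvert$ | $\rho_n$ |
|---|---|---|
| Weibull, shape $k$ | $\{(\pi\omega/k)/\sinh(\pi\omega/k)\}^{1/2}$ | $\pi^2/(k\log n)$ |
| Log-logistic, shape $k$ | $(\pi\omega/k)/\sinh(\pi\omega/k)$ | $2\pi^2/(k\log n)$ |
| Log-normal, log-scale deviation $\sigma$ | $e^{-\sigma^2\omega^2/2}$ | $\pi\sigma/\sqrt{\log n}$ |

### 4.3 Rates at a fixed distribution

Let $f_{zs}$ be the density of $y\mapsto\mathbb P(\varepsilon\le y,S=s\mid Z=z)$, and let $f=f_{z0}+f_{z1}$ be the baseline density. Under monotonicity, $(f_{11}-f_{01})/\kappa$ is the compliers' baseline density, and PI is equivalent to $S\perp\varepsilon\mid Z$. We distinguish three cases by an index $J$:

- $J=1$ if $f_{11}-f_{01}\ne\kappa f$;
- $J=2$ if $S\perp\varepsilon\mid Z$ and $p_0+p_1\ne1$;
- $J=3$ if $S\perp\varepsilon\mid Z$ and $p_0+p_1=1$.

**Theorem 4.** *(Adaptive rates) Fix $\alpha$ and a model satisfying Assumptions 1–4, with $0<\kappa<1$ and $|\beta|,|\gamma|<B$. Suppose that $\varphi$ has no zeros outside a bounded set, that the $f_{zs}$ are continuous, and that one of the three cases holds.*

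(i) *If $J\geq2$, assume that $f$ is twice continuously differentiable. There is a constant $M$ such that, with probability at least $1-\alpha-o(1)$, the set $\mathcal C$ contains $(\beta,\gamma)$ and has diameter at most $Mn^{-1/(2J)}$.*

(ii) *Suppose the $f_{zs}$ have $J$ continuous derivatives and, for some $x_0>0$,*
$$
\int\max_{z,s}\sup_{|x|\le x_0}\frac{\{f^{(J)}_{zs}(y+x)\}^2}{f_{00}(y)}\,dy<\infty. \tag{5}
$$
*There is a constant $M'$ with the following property. For each $\lambda>0$ and all large $n$, any confidence set for $\beta$ that has level $1-\alpha$ under Assumptions 1–3 has diameter at least $\lambda n^{-1/(2J)}$ with probability at least $1-2\alpha-M'\lambda^J$.*

*Part (ii) also holds with $J=2$ whenever $f_{11}-f_{01}=\kappa f$, whether or not $S\perp\varepsilon\mid Z$.*

These rates allow finite follow-up, through Assumption 4(b). Condition (5) holds, for example, for a Weibull baseline with $S\perp\varepsilon\mid Z$.

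**Remark 2.** *(Confounding can help)* Under these regularity conditions, root-$n$ inference is possible exactly when $f_{11}-f_{01}\ne\kappa f$. With monotonicity, this says that compliers differ from the population in baseline survival, which is a violation of PI. When PI is true but not assumed, the data still identify efficacy, but more slowly.

## 5. Discussion

In the structural accelerated failure time model, ER and PI are not needed to identify efficacy under the conditions of Theorem 1. Without them, the precision available depends on how compliance relates to prognosis, and it ranges from parametric to logarithmic. The set $\mathcal C$ is valid throughout this range, so its size shows how informative a given trial is.

The results have clear limits. They require acceleration on a known time scale and a treatment fixed at baseline, and they do not cover general effect heterogeneity within strata. Section 4 does not treat continuous covariates or the three-effect model. We have not determined the minimax constant for $\nu>0$, or the worst-case rate under finite follow-up and analyticity. The bands are chosen for simple finite-sample validity and are conservative.

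We have not reanalyzed ADAPTABLE. About 7% of its patients had an event, so Proposition 1 suggests that such an analysis would rest heavily on Assumption 4(b). At its sample size, the asymptotic formula $\pi^2/\log n$ is about one on the log-time scale. The method is better suited to trials that observe most events and in which compliance is strongly related to prognosis.

## Appendix A. Identification

### A.1 A basic inequality

For an error $(b,h)$ in $(\beta,\gamma)$, define
$$
D_{b,h}(y)=\mathbb P(\varepsilon-bS-h>y\mid Z=1)-\mathbb P(\varepsilon-bS>y\mid Z=0),\qquad I=\int|D_{b,h}(y)|\,dy .
$$

**Lemma 1.** *Under (2), we have $|\kappa b+h|\le I$. If $b\ne0$, then for every integer $j$,*
$$
|b|\,|\varphi(2\pi j/b)|\,|\sin(\pi j\kappa)|\le2\pi|j|\,I. \tag{6}
$$

*Proof.* For any bounded random variable $\xi$, Fubini's theorem gives
$$
\int\{\mathbb P(\varepsilon+\xi>y)-\mathbb P(\varepsilon>y)\}\,dy=\mathbb E\xi
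$$
and
$$
i\omega\int e^{i\omega y}\{\mathbb P(\varepsilon+\xi>y)-\mathbb P(\varepsilon>y)\}\,dy=\mathbb Ee^{i\omega(\varepsilon+\xi)}-\varphi(\omega).
$$
Both integrals converge absolutely. Apply these identities in each arm and subtract, using that $\varepsilon$ has the same law in both arms.

The first identity gives $\int D_{b,h}=-(\kappa b+h)$, which proves the first claim. In the second, take $\omega=2\pi j/b$. Then $e^{-i\omega bS}=1$, so
$$
|\varphi(\omega)|\,|e^{-i\omega h}-1|\le|\omega|I .
$$
Also $|e^{i\omega\kappa b}-e^{-i\omega h}|\le|\omega||\kappa b+h|\le|\omega|I$. Since $|\varphi|\le1$ and $|e^{i\omega\kappa b}-1|=2|\sin(\pi j\kappa)|$, the triangle inequality gives (6). ∎

### A.2 Proof of Theorem 1(i)

By Assumptions 3 and 4, the two models give the same law of $(Z,S,T)$. The competing model satisfies (2) with residual $\varepsilon-bS-hZ$, so $D_{b,h}\equiv0$. Lemma 1 gives $h=-\kappa b$, hence $b\neq0$, and then gives (3).

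Because $\kappa\notin\mathbb Z$, there are arbitrarily large $j$ with $j\kappa\notin\mathbb Z$. Thus (3) is impossible when the zeros of $\varphi$ are bounded. Once $(\beta,\gamma)$ is identified, so is the law of $\varepsilon$, and
$$
\mathbb P\{T(z,s)>u\}=\mathbb P\{\varepsilon+\beta(X)s+\gamma(X)z>\log u\}. \qquad ∎
$$

### A.3 A compliance mechanism that imitates efficacy

Let $f$ be a bounded unimodal density with mode $m$. For $0<d<b$, define
$$
w_+(y)=\sum_{j\ge0}\{f(y+jb)-f(y+jb+d)\},\qquad
w_-(y)=\sum_{j\ge1}\{f(y-jb+d)-f(y-jb)\}.
$$
Put $w=w_+$ on $[m,\infty)$ and $w=w_-$ on $(-\infty,m)$. On its half-line, each series alternates, with terms that decrease from a value at most $f(y)$. Hence $0\le w\le f$. The difference
$$
Q(y)=w_+(y)-w_-(y)=\sum_{j\in\mathbb Z}\{f(y+jb)-f(y+jb+d)\}
$$
has period $b$.

**Lemma 2.** *Let $\varepsilon$ have density $f$, and let $\mathbb P(S=1\mid\varepsilon)=w(\varepsilon)/f(\varepsilon)$. Then:*

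(a) *$\mathbb P(S=1)=\mathbb P\{(\varepsilon-m)\bmod b<d\}$.*

(b) *The variable $\varepsilon^*=\varepsilon-bS+d$ has density*
$$
f^*(x)=f(x)+Q(x-d)\,\mathbb I(x\in W),\qquad W=[m-b+d,\ m+d).
$$

(c) *The $j$th Fourier coefficient of $Q$ has modulus $2|\varphi(2\pi j/b)\sin(\pi jd/b)|/b$.*

*Proof.* Integrating term by term gives $\int w=\sum_{j\in\mathbb Z}\int_{m+jb}^{m+jb+d}f$, which is (a).

Both series satisfy $w_\pm(y+b)-w_\pm(y)=f(y+d)-f(y)$. Therefore
$$
w(y+b)-w(y)=f(y+d)-f(y)+Q(y)\,\mathbb I(m-b\le y<m).
$$
The density of $\varepsilon^*$ at $x=y+d$ is $w(y+b)+f(y)-w(y)$, which gives (b).

Integrating the series for $Q$ against $e^{2\pi ijy/b}/b$ over one period gives $\varphi(2\pi j/b)(1-e^{-2\pi ijd/b})/b$. This proves (c). ∎

Define *Model I* to have baseline density $f$ and effects $(\beta,\gamma)$, with $S=0$ in arm 0 and the mechanism of Lemma 2 in arm 1. In arm 1,
$$
\log T=\varepsilon+\beta S+\gamma=\varepsilon^*+(\beta+b)S+(\gamma-d). \tag{7}
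$$
Now keep arm 0 and the last expression in (7), but change the law of $(\varepsilon^*,S)$ in arm 1 so that $\varepsilon^*$ has density $f$. By the converse to (2), any such change gives a model with baseline density $f$ and effects $(\beta+b,\gamma-d)$. We call it *Model II*.

*Proof of Theorem 1(ii).* Take $d=\kappa b$. By (3) and Lemma 2(c), $Q=0$ almost everywhere. Thus $f^*=f$, and no change is needed to obtain Model II. The first claim of Lemma 1 then gives $p_1b-d=0$, so $p_1=\kappa$. ∎

*Proof of Proposition 1.* Take $\beta=\gamma=0$ and $d=b/2$. Lemma 2(a) gives $0<p_1<1$. The densities $f$ and $f^*$ agree outside $W$, so they give $W$ the same mass.

In Model II, leave the law of $(\varepsilon^*,S)$ unchanged outside $W$. Inside $W$, give $\varepsilon^*$ the density $f$, and draw $S$ independently with the Model I probability $\mathbb P(S=1\mid\varepsilon^*\in W)$. By (7), all patients with $\varepsilon^*\in W$ have $\log T\ge m-b>\log t_{\max}$ and are censored. The observed laws are therefore equal. ∎

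### A.4 Proof of Theorem 2

Let $\psi_c(\omega)=\mathbb E\{\mathbb I(G=c)e^{i\omega\log T(0)}\}$, and define the identified functions
$$
\chi_1(\omega)=\mathbb E(Se^{i\omega\log T}\mid Z=1),\qquad \chi_0(\omega)=\mathbb E\{(1-S)e^{i\omega\log T}\mid Z=0\}.
$$
Assumptions 1 and 2′ give
$$
\chi_1-e^{i\omega\theta_a}\psi_a=e^{i\omega\theta_c}\psi_c=e^{i\omega\theta_c}(\chi_0-e^{-i\omega\theta_n}\psi_n).
$$
A competing model with effects $\theta_g+d_g$ must satisfy the equality between the outer expressions, with the same $\chi_0,\chi_1,\psi_a,\psi_n$. Substituting for $\chi_0$ and $\chi_1$ yields
$$
e^{i\omega\theta_c}\psi_c(1-e^{i\omega d_c})+e^{i\omega\theta_a}\psi_a(1-e^{i\omega d_a})
=e^{i\omega(\theta_c+d_c-\theta_n)}\psi_n(1-e^{-i\omega d_n}). \tag{8}
$$
Dividing by $\omega$ and letting $\omega\to0$ gives
$$
e_cd_c+e_ad_a+e_nd_n=0. \tag{9}
$$

Put $\omega_0=2\pi/|d_c|$ if $d_c\ne0$. If $d_c=0$, let $\omega_0>0$ be arbitrary. At $\omega=j\omega_0$ the first term of (8) vanishes, so
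$$
|\psi_a(j\omega_0)|\,|\sin(j\omega_0d_a/2)|=|\psi_n(j\omega_0)|\,|\sin(j\omega_0d_n/2)|. \tag{10}
$$
Suppose the first alternative in (ii) holds; the other is symmetric. Then, for some $L<1$ and all large $j$,
$$
\sin^2(j\omega_0d_n/2)\le L^2\sin^2(j\omega_0d_a/2).
$$
The Cesàro mean of $\sin^2(jx)$ is $1/2$ unless $x\in\pi\mathbb Z$, in which case it is zero. Hence $\omega_0d_n\in2\pi\mathbb Z$. Equation (10) with $j=1$, together with (i), then gives $\omega_0d_a\in2\pi\mathbb Z$.

If $d_c\ne0$, the ratios $d_a/d_c$ and $d_n/d_c$ are integers, and (9) contradicts (iii). Thus $d_c=0$. Since $\omega_0$ is then arbitrary, $d_a=d_n=0$. ∎

## Appendix B. The confidence set

For a sample of size $n_0$, the inequality of Massart (1990) states that the empirical distribution function differs uniformly from the true one by more than $\eta$ with probability at most $2e^{-2n_0\eta^2}$. Apply it, conditionally on the assignments, to $N$ and $Y$ in each of the four cells. With probability at least $1-\alpha$, all eight functions are estimated uniformly within $\eta$. Call this event $\mathcal E$.

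The next lemma is an elementary relative of the Kaplan–Meier inequality of Bitouzé, Laurent and Massart (1999).

**Lemma 3.** *On $\mathcal E$, the following hold in each cell.*

(a) *$A^-\le A\le A^+$.*

(b) *Suppose $K\ge A^\nu/B_0$ on $[0,t_1]$, where $t_1\le\infty$, $B_0\geq1$ and $8B_0\eta\le1$. Put $x=(8B_0\eta)^{1/(1+\nu)}$. Then $|A^\pm-A|\le3x$ on $[0,t_1]$.*

*Proof.* If the cell is empty, then $A\le Y(0)\le\eta$ and both claims are immediate. Otherwise, let $\Lambda$ be the cumulative failure hazard in the cell. We have $Y=AK$, $dN=Y\,d\Lambda$ and $dA=-A\,d\Lambda$. Where $\hat Y>0$, the function $\hat K$ is nonincreasing, $\hat K(0)=1$ and $d\hat A=-d\hat N/\hat K$.

Applying the product rule to $\hat A/A$ gives
$$
\hat A(t)-A(t)=\frac{A(t)}{A(0)}\{\hat A(0)-A(0)\}
-\int_0^t\frac{A(t)}{A(v)\hat K(v)}\big\{d(\hat N-N)(v)-(\hat Y-Y)(v)\,d\Lambda(v)\big\}.
$$
The weight in the integral is nonnegative, nondecreasing in $v$, and at most $1/\hat K(t)$. The integral against $\hat N-N$ is therefore at most $2\eta/\hat K(t)$ in absolute value. Since
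$$
\int_0^t\frac{A(t)}{A(v)}\,d\Lambda(v)=1-\frac{A(t)}{A(0)},
$$
the other two terms together contribute at most $\eta/\hat K(t)$. Thus $|\hat A-A|\le3\eta/\hat K$. As $A$ is nonnegative and nonincreasing, (a) follows.

For (b), first suppose that $A(t)\ge x$. Then $Y(t)\ge8\eta$, so $\hat Y(t)>0$. The bound just proved gives
$$
\hat Y(t)=\hat K(t)\hat A(t-)\le\hat K(t)A(t)+3\eta .
$$
Hence $\hat K(t)\ge\{Y(t)-4\eta\}/A(t)\ge K(t)/2$, and
$$
|A^\pm(t)-A(t)|\le 6\eta/\hat K(t)\le12\eta/K(t)\le 3x/2 .
$$

Now suppose that $A(t)<x$, so that $A(t)-A^-(t)<x$. If $A(0)\ge x$, choose $t_0<t$ with $A(t_0)=x$. Then $A^+(t)\le A^+(t_0)\le5x/2$. If $A(0)<x$, then $A^+(t)\le x+4\eta\le 3x/2$. ∎

*Proof of Proposition 2.* For $t=e^y$ and $(\beta',\gamma')=(\beta+b,\gamma+h)$,
$$
D_{b,h}(y)=A_{11}(te^{\beta'+\gamma'})+A_{10}(te^{\gamma'})-A_{01}(te^{\beta'})-A_{00}(t). \tag{11}
$$
This vanishes at $b=h=0$. By Lemma 3(a), the true parameter satisfies (4) on $\mathcal E$. ∎

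Combining (4), (11) and Lemma 3(b) gives a fact used twice below. On $\mathcal E$, if the condition of Lemma 3(b) holds in all cells of positive probability, then
$$
(\beta+b,\gamma+h)\in\mathcal C\quad\Longrightarrow\quad|D_{b,h}(y)|\le12x\ \text{ for all }y\le\log t_1-2B. \tag{12}
$$

## Appendix C. Rates

Below, $M$ denotes a positive constant whose value may change. For two laws, $H^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. The total variation distance between their $n$-fold products is at most $\sqrt n\,H$.

### C.1 Proof of Theorem 3

(i) With probability tending to one uniformly over $\mathcal P$, the event $\mathcal E$ holds and $n_{\min}\ge n/(2B)$. Apply (12) with $B_0=B$ and $t_1=\infty$, so that
$$
x= n^{-1/\{2(1+\nu)\}+o(1)} .
$$
For points of $\mathcal C$ we have $|b|,|h|\le2B$. The tail condition on $\varepsilon$ gives $|D_{b,h}(y)|\le Me^{-|y|/B}$. Together with (12), this gives $I\le Mx\log(1/x)$.

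Inequality (6) with $j=1$ now shows that every point of $\mathcal C$ with $b\neq0$ satisfies
$$
|b|\exp\{-\mu(2\pi/|b|)^r\}\le n^{-1/\{2(1+\nu)\}+o(1)} .
$$
The left side increases with $|b|$. At $b_n=2(1+\zeta)(1+\nu)^{1/r}\rho_n$ it equals
$$
n^{-(1+\zeta)^{-r}/\{2(1+\nu)\}+o(1)},
$$
which exceeds the right side for large $n$. Hence the range of $\beta'$ over $\mathcal C$ lies in $[\beta-b_n,\beta+b_n]$. This range also contains $\beta$, so its midpoint is within $b_n/2$ of $\beta$.

(ii) Use the construction of Appendix A.3 with $\beta=\gamma=0$, $b=2(1-\zeta)\rho_n$ and $d=b/2$. Take $\mathbb P(Z=1)=1/2$ and no censoring. In Model II, keep the Model I conditional law of $S$ given $\varepsilon^*$, choosing it arbitrarily where $f^*=0$.

By Lemma 2(c) and the decay of $\varphi$,
$$
\operatorname*{ess\,sup}|Q|\le\frac2b\sum_{j\ne0}|\varphi(2\pi j/b)|\le n^{-(1-\zeta)^{-r}/2+o(1)} .
$$
The two models differ only in the marginal law of $\varepsilon^*$ in arm 1. Since $f$ is continuous and positive at its mode, Lemma 2(b) gives
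$$
H^2\le\int\frac{(f^*-f)^2}{f}\le Mb\operatorname*{ess\,sup}Q^2=o(1/n).
$$

By Lemma 2(a), $p_1\to1/2$ in Model I, and hence also in Model II. Both models therefore belong to $\mathcal P$ for large $n$. Their efficacies differ by $b$, and the total variation distance between their samples tends to zero. Any estimator thus has error at least $b/2$ with probability at least $1/2-o(1)$ under one of them. ∎

### C.2 Proof of Theorem 4(i)

We show that there is an interval $\mathcal I$, bounded and satisfying $K_{zs}(e^{\sup\mathcal I+2B})>0$ in all cells of positive probability, on which
$$
\sup_{y\in\mathcal I}|D_{b,h}(y)|\ge\|(b,h)\|^J/M\qquad\text{for }|b|,|h|\le2B. \tag{13}
$$
Given this, (12) applies with $\nu=0$ and $x=O(\eta)=O(n^{-1/2})$, and the result follows.

Under Assumption 4(a), any bounded interval meets the condition on $K_{zs}$, and we may enlarge it as needed. Under Assumption 4(b), we fix an interval far enough to the left. The functions of $y$ below are then analytic, so none can vanish on that interval without vanishing everywhere. In both cases, finitely many of these functions that are linearly independent on $\mathbb R$ may be taken to be linearly independent on $\mathcal I$.

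*Small $(b,h)$, with $J=1$.* Uniformly on $\mathcal I$,
$$
D_{b,h}=-b(f_{11}-f_{01})-hf+o(\|(b,h)\|).
$$
If $f_{11}-f_{01}$ were a multiple of $f$, integration would show that the multiple is $\kappa$. The two functions are therefore linearly independent, and (13) holds near the origin.

*Small $(b,h)$, with $J=2$ or $3$.* Put
$$
m_j(b,h)=\mathbb E\{(bS+h)^j\mid Z=1\}-\mathbb E\{(bS)^j\mid Z=0\}.
$$
Since $S\perp\varepsilon\mid Z$, Taylor's theorem gives, uniformly on $\mathcal I$,
$$
D_{b,h}=-\sum_{j=1}^J\frac{m_j(b,h)}{j!}f^{(j-1)}+o(\|(b,h)\|^J).
$$
The functions $f,f',f''$ are linearly independent. Otherwise $f$ would solve a linear differential equation with constant coefficients, and no nonzero solution of such an equation is integrable on $\mathbb R$.

Next, $m_1,\dots,m_J$ have no common zero other than the origin.

- If $m_1=m_2=0$, the variances of $bS$ agree in the two arms. This gives $b^2\kappa(1-p_0-p_1)=0$, so $b=0$ when $J=2$.
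- If $J=3$ and also $m_3=0$, the third central moments agree. This gives $b^3\kappa p_0p_1=0$. Here $p_0p_1>0$ because $p_0+p_1=1$ and $\kappa<1$, so again $b=0$.

In either case $m_1=0$ then gives $h=0$. Each $m_j$ is homogeneous of degree $j$, so compactness of the unit circle yields
$$
\max_{j\le J}|m_j(b,h)|\ge\|(b,h)\|^J/M\qquad\text{for }\|(b,h)\|\le1 .
$$
This proves (13) near the origin.

*Other $(b,h)$.* By Lemma 1 and the condition on $\varphi$, $D_{b,h}\not\equiv0$ for every $(b,h)\neq0$. The value $D_{b,h}(y)$ is continuous in $(b,h)$. Compactness therefore gives an admissible $\mathcal I$ on which $\sup|D_{b,h}|$ is bounded away from zero outside the neighborhood already treated. This completes (13). ∎

### C.3 Proof of Theorem 4(ii)

Put $\varepsilon^*=\varepsilon-bS+\kappa bZ$. Its densities in the two arms are
$$
f_1^*(y)=f_{11}(y+b-\kappa b)+f_{10}(y-\kappa b),\qquad f_0^*(y)=f_{01}(y+b)+f_{00}(y).
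$$
Expand $f_1^*-f_0^*$ in powers of $b$. The constant term vanishes. The linear term is $b(f_{11}-f_{01}-\kappa f)'$, which vanishes whenever $f_{11}-f_{01}=\kappa f$. When $J=3$, the quadratic term is $m_2(b,-\kappa b)f''/2$, which also vanishes. Since $f_0^*\ge f_{00}$, Taylor's theorem and (5) give
$$
\int\frac{(f_1^*-f_0^*)^2}{f_0^*}\le Mb^{2J}.
$$

Define a second model by replacing the density of $\varepsilon^*$ in arm 1 with $f_0^*$. Keep the law of $S$ given $(\varepsilon^*,Z)$ and the law of $C$ given $(Z,S)$, and set
$$
\log T=\varepsilon^*+(\beta+b)S+(\gamma-\kappa b)Z .
$$
Now $\varepsilon^*\perp Z$, so this model satisfies Assumptions 1–3 with efficacy $\beta+b$. Its observed law is within Hellinger distance $M|b|^J$ of the original one.

Take $b=\lambda n^{-1/(2J)}$. For large $n$ the new effects lie in $[-B,B]^2$, and the two samples are within total variation distance $M'\lambda^J$. Under the original model, any level $1-\alpha$ set therefore contains both $\beta$ and $\beta+b$ with probability at least $1-2\alpha-M'\lambda^J$. ∎
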